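# Nonmonotone aggregative games with bilevel structures: Lower bounds and query complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks what equilibrium seeking costs in aggregative games with bilevel structures once strong monotonicity is given up. In these games, formulated by Lu, Zhang and Wang, the aggregation is the minimizer in $\mathbb R^m$ of a sum of local functions. We keep their convexity and smoothness assumptions, and replace strong monotonicity by regularity conditions on one player's action at a time.

First, for fixed $m$, we prove that every randomized algorithm needs $\Omega(\epsilon^{-(2m-1)})$ local gradient and Hessian queries to reach residual $\epsilon$. This holds with two players and an arbitrarily small violation of monotonicity. Then we match the bound for any fixed number of players, up to a logarithm when $m=1$, with unrestricted computation between queries. Under the same conditions, single-level games need only $\epsilon^{-(m-1)}$ queries, up to logarithms.

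Finally, we show that an $m$-dimensional bilevel aggregation can approximate every linear-quadratic game with $m(m-1)/2$ scalar actions. Under the exponential time hypothesis, selecting an equilibrium therefore has a running-time exponent of order $m^2$, up to a factor $\log m$. For single-level games the exponent is $O(m)$.

## I. Introduction

In an aggregative game (AG), each cost depends on the other players through one common quantity, the aggregation [2]. Lu, Zhang and Wang [1] studied AGs in which this quantity minimizes a virtual leader's objective, and each player holds one term of that objective. Their algorithms rely on strong monotonicity of the pseudo-gradient. We determine what can be achieved without it.

### A. Literature review

The second order algorithm of [1] approaches the Nash equilibrium (NE) at rate $O(\sqrt{\ln t/t})$. Its first order counterpart has the same rate up to a bias. The exponent in this rate does not depend on the dimension $m$ of the aggregation. Related methods for hierarchical games assume monotonicity or a potential [5]. Recent bilevel lower bounds, such as [6], concern a single outer objective in high dimension.

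For nonmonotone single-level AGs, a low-dimensional aggregation is the classical substitute for monotonicity. One guesses the aggregation, lets the players reply, and solves a fixed point problem in $\mathbb R^m$ [2]. Searching over aggregations gives algorithms whose exponent is linear in $m$ [3], [4].

Query lower bounds for fixed points go back to [7]. In dimension $d$ the optimal exponent is $d-1$, for deterministic [8] and randomized [9] algorithms. Such bounds have been transferred to general games [10]. These results do not determine the exponent for bilevel AGs, where a player reacts to both the aggregation and the Hessian of the inner objective.

### B. Our contributions

We work under the convexity and smoothness assumptions of [1], together with the playerwise regularity in Assumption 4 below.

(i) For fixed $m$, we prove a lower bound of $\Omega(\epsilon^{-(2m-1)})$ queries. The hard games have strongly convex individual costs and are arbitrarily close to monotone. Hence, for $m\ge2$, the rate of [1] cannot hold uniformly under any negative monotonicity modulus. The construction uses an observation from supply function equilibria [11]: the slope of a schedule at the clearing point is irrelevant to its owner but matters to the rival. The hard search problem comes from [9].

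(ii) For a fixed number of players, we give an algorithm with $O(\epsilon^{-(2m-1)})$ queries when $m\ge2$, and one extra logarithm when $m=1$. It adapts the divide-and-conquer idea of [8] by cutting only in the aggregation. If the inner Hessians do not depend on the actions, as in single-level AGs, the exponent drops to $m-1$.

(iii) We approximate every linear-quadratic game with $n$ scalar actions by a bilevel AG with $m\approx\sqrt{2n}$. Under the exponential time hypothesis (ETH), equilibrium selection then cannot be done in time $2^{o(m^2)}$ times a polynomial. An enumeration in the spirit of [3], [4] nearly matches this bound.

### C. Notations

We write $\|\cdot\|$ for the Euclidean or spectral norm, $e_l$ for a coordinate vector, and $P_S$ for projection onto a closed convex set $S$. The *residual* of a map $G$ at $s\in S$ is $\|s-P_S[s-G(s)]\|$. Partial gradients are $\nabla_1$ and $\nabla_2$. The partial Jacobians of $\nabla_2g$ are $\nabla_{21}g$ and $\nabla_{22}g$. We fix a piecewise polynomial $C^3$ function $\varphi$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$.

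## II. Problem formulation

Player $i\in\{1,\dots,n\}$ chooses $x_i\in\Omega_i\subset\mathbb R^{m_1}$ to minimize
$$J_i(x_i,\sigma(x)),\qquad \sigma(x)=\arg\min_{y\in\mathbb R^m}\sum_{j=1}^n g_j(x_j,y).\tag{1}$$
Let $\Omega=\prod_i\Omega_i$. Single-level AGs correspond to $g_i=\|y\|^2/(2n)-y^T\sigma_i(x_i)$. The first three assumptions come from [1].

**Assumption 1.** The communication graph is connected.

**Assumption 2.** Each $\Omega_i$ is nonempty, convex and compact. Each $g_i(x_i,\cdot)$ is $\mu$-strongly convex, and $J_i(x_i,\sigma(x))$ is convex in $x_i$.

**Assumption 3.** The maps $\nabla_1J_i$, $\nabla_2J_i$, $\nabla_2g_i$, $\nabla_{21}g_i$ and $\nabla_{22}g_i$ are $L$-Lipschitz on $\Omega_i\times\mathbb R^m$.

Define
$$\begin{aligned}
H(x,y)&=\textstyle\sum_j\nabla_{22}g_j(x_j,y), & z_i(x,y)&=-H(x,y)^{-1}\nabla_2J_i(x_i,y),\\
\mathcal L_i(x_i,y,z)&=J_i(x_i,y)+z^T\nabla_2g_i(x_i,y), & F_i(x,y)&=\nabla_1\mathcal L_i(x_i,y,z_i(x,y)).
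\end{aligned}\tag{2}$$
By implicit differentiation, the pseudo-gradient is $F(x)=F(x,\sigma(x))$ [1, Proposition 1]. The results of [1] require
$$\langle F(x)-F(x'),x-x'\rangle\ge\theta\|x-x'\|^2,\qquad x,x'\in\Omega,\tag{3}$$
with $\theta>0$. We replace this requirement by the following one.

**Assumption 4.** There are known cubes $Y,Z_1,\dots,Z_n\subset\mathbb R^m$ and a constant $\vartheta>0$ such that:

- (a) $\sigma(x)\in Y$ and $z_i(x,\sigma(x))\in Z_i$ for all $x\in\Omega$;
- (b) $\mathcal L_i(\cdot,y,z)$ is $\vartheta$-strongly convex on $\Omega_i$ for $(y,z)\in Y\times Z_i$;
- (c) $F_i(x,y)$ is $\vartheta$-strongly monotone in $x_i$ for fixed $x_{-i}$ and $y\in Y$.

Let $K$ bound the norms of all points in $\Omega_i$, $Y$ and $Z_i$. Let it also bound $\nabla_2J_i$, $\nabla_2g_i$, $\nabla_{21}g_i$ and $\nabla_{22}g_i$ on $\Omega_i\times Y$.

**Remark 1.** Condition (b) holds if $J_i(\cdot,y)$ is $\vartheta$-strongly convex and $g_i$ is affine in $x_i$. In a single-level AG, (c) is the usual condition that makes the reply to a guessed aggregation unique. Our algorithms need Assumption 4. Imposing it makes the lower bounds stronger.

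**Definition 1.** A profile $x\in\Omega$ is an *$\epsilon$-NE* if $\|x-P_\Omega[x-F(x)]\|\le\epsilon$.

NEs exist and are exactly the $0$-NEs [1, Lemma 1]. Since $F$ is Lipschitz, a point within distance $\epsilon$ of an NE is an $O(\epsilon)$-NE. Our query lower bound therefore also applies to the distance criterion of [1].

A *query* by player $i$ returns $J_i$, $g_i$, their gradients, $\nabla_{21}g_i$ and $\nabla_{22}g_i$ at one point of $\Omega_i\times\mathbb R^m$. When we count queries, communication and other computation are free.

## III. Complexity measured by local queries

### A. Game construction

**Lemma 1 ([9]).** Fix $d\ge2$. Consider maps $f:\{-N,\dots,N\}^d\to\{0,\pm e_1,\dots,\pm e_d\}$ such that $v+f(v)$ stays in the grid, and $\|f(v)-f(v')\|_\infty\le1$ whenever $\|v-v'\|_\infty\le1$. Every such map has a zero. A randomized algorithm that finds one with probability at least $2/3$, for every such map, needs $\Omega(N^{d-1})$ evaluations.

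A zero can be verified with one evaluation, so the zero-error and bounded-error versions of this statement are equivalent.

Take such an $f$ with $d=2m$ and $N\ge2$. Let $r>0$ be a small constant and put $h=r/(2N)$. Let $\pi$ clip each coordinate to $[-N,N]$. Fix a nonnegative piecewise polynomial $C^3$ function $\chi$ that vanishes outside $(-1,1)^d$ and whose integer translates sum to one. Define $\phi=(\phi_1,\phi_2):\mathbb R^{2m}\to\mathbb R^m\times\mathbb R^m$ by
$$\phi(u)=-rh\sum_{v\in\mathbb Z^d}\big(f(\pi v)+\operatorname{sign}(\pi v-v)\big)\,\chi(u/h-v).\tag{4}$$

There are two players, with actions
$$x_i=(u_i,\xi_i)\in[-r,r]^m\times[-4r,4r]^m.$$
The block $\xi_i$ is a forecast of the aggregation. Write $j$ for the opponent of $i$. Player $i$ forms a guess $\hat u^i$ of $u=(u_1,u_2)$, with $\hat u^i_i=u_i$ and $\hat u^i_j=\xi_i-u_i$.

For $q\ne0$, the symmetric matrix
$$M(q,b)=\frac{bq^T+qb^T}{\|q\|^2}-\frac{(b^Tq)\,qq^T}{\|q\|^4}$$
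satisfies $M(q,b)q=b$. With $e=e_1\in\mathbb R^m$, put
$$A_i^0=M(e+\hat u^i_j,-\hat u^i_j),\qquad A_i^1=M(e+\hat u^i_j,\phi_j(\hat u^i)).$$
These matrices depend only on $x_i$, and
$$(I+A_i^0)(e+\hat u^i_j)=e,\qquad A_i^1(e+\hat u^i_j)=\phi_j(\hat u^i).\tag{5}$$
The game is
$$\begin{aligned}
\rho_i(x_i,w)&=\tfrac12\varphi(\|w\|^2)\,w^TA_i^0w+\tfrac12\varphi(\|w\|^2/h^2)\,w^TA_i^1w,\\
S_i(x_i,y)&=u_i-\nabla_w\rho_i(x_i,y-\xi_i),\\
g_i(x_i,y)&=\tfrac14\|y\|^2-u_i^Ty+\rho_i(x_i,y-\xi_i),\\
J_i(x_i,y)&=\tfrac12\|e+S_i(x_i,y)\|^2+\tfrac12\|y-\xi_i\|^2-e^Ty.
\end{aligned}\tag{6}$$

**Lemma 2.** Let $\gamma>0$, and let $r$ be sufficiently small in terms of $m$ and $\gamma$. Then (6) satisfies Assumptions 2–4 with $\mu=1/4$, $\vartheta=1/3$, and $L,K$ depending only on $m$. Each cost in (1) is $\frac13$-strongly convex in the player's own action, and (3) holds with $\theta=-\gamma$.

**Lemma 3.** Let $r$ be sufficiently small in terms of $m$, and let $x$ be an $r^2h$-NE of (6). Then some $v\in\mathbb Z^d$ with $\|u/h-v\|_\infty<1$ satisfies $f(\pi v)=0$.

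The proofs are in Appendices A and B.

### B. Algorithm design

Now consider any game satisfying Assumptions 1–4. For $(y,z)\in Y\times Z_i$, let
$$X_i(y,z)=\arg\min_{x_i\in\Omega_i}\mathcal L_i(x_i,y,z).$$
Let $R_i(y,z)$ be the triple $(\nabla_2g_i,\nabla_{22}g_i,\nabla_2J_i)$ evaluated at $(X_i(y,z),y)$. Put $Z=\prod_iZ_i$. On $Y\times Z$ define $E=(E_0,\dots,E_n)$ by
$$E_0=\sum_j\nabla_2g_j,\qquad E_i=\Big(\sum_j\nabla_{22}g_j\Big)z_i+\nabla_2J_i,\tag{7}$$
where the terms of player $j$ are read from $R_j(y,z_j)$.

**Lemma 4.** The maps $X_i$, $R_i$ and $E$ are $C$-Lipschitz. Suppose that $E$ has residual at most $\eta$ at $(y,z_1,\dots,z_n)\in Y\times Z$. Then every $x\in\Omega$ with $\|x_i-X_i(y,z_i)\|\le\eta$ for all $i$ is a $C\eta$-NE. Here $C$ is polynomial in $n,m,L,K,1/\mu,1/\vartheta$.

The proof is in Appendix C.

Divide every side of the cubes into $k$ equal parts, where $k$ is a power of two. To *open* a grid node $y$ of $Y$, each player $i$ does the following for every node $z$ of $Z_i$:

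1. It computes an action within $1/k$ of $X_i(y,z)$.
2. It evaluates the triple at that action and rounds the entries to multiples of $1/k$.
3. It sends the result to player 1 through the graph.

A *table* on a grid box $\mathcal B\subset Y$ assigns an arbitrary triple to every node of every $\mathcal B\times Z_i$. Multilinear interpolation and (7) turn a table into a continuous map $\hat E$ on $\mathcal B\times Z$. A *solution* of the table is a point $s\in\mathcal B\times Z$ with $s=P_{Y\times Z}[s-\hat E(s)]$.

Call $\mathcal B$ *safe* if every table on $\mathcal B$ that agrees with the entries received so far has a solution. Testing this needs no query. The test is a semialgebraic statement, so quantifier elimination decides it in finitely many steps.

> **Algorithm 1: Bisection in the aggregation**
>
> **Initialization:** Set $\mathcal B=Y$.
>
> **Iteration:** While $\mathcal B$ is larger than one cell, halve it along the next coordinate in cyclic order. Open all nodes on the common face, and replace $\mathcal B$ by a safe half.
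>
> **Output:** Open the corners of $\mathcal B$ and find a solution $(y,z_1,\dots,z_n)$ of the resulting table. Player $i$ outputs an action within $1/k$ of $X_i(y,z_i)$.

### C. Complexity results

**Theorem 1.** Fix $m\ge1$, $n\ge2$ and $\gamma>0$. Consider the games satisfying Assumptions 1–4 and (3), with $m_1=2m$, $\mu=1/(2n)$, $\vartheta=1/3$, $\theta=-\gamma$, and suitable $L,K$ depending only on $m$. A randomized algorithm that finds an $\epsilon$-NE of each such game with probability at least $2/3$ needs
$$\Omega\big(\epsilon^{-(2m-1)}\big)$$
queries in the worst case as $\epsilon\to0$. The implied constant depends only on $m$ and $\gamma$.

The proof is in Appendix D.

**Theorem 2.** Let Assumptions 1–4 hold with $n,m,L,K,\mu,\vartheta$ fixed and $m_1$ arbitrary.

(i) Algorithm 1, with a suitable $k=\Theta(1/\epsilon)$, finds an $\epsilon$-NE. It uses $O(\epsilon^{-(2m-1)})$ queries if $m\ge2$, and $O(\epsilon^{-1}\log(1/\epsilon))$ queries if $m=1$.

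(ii) If each $\nabla_{22}g_i$ is independent of $x_i$, then $O(\epsilon^{-(m-1)}\log^2(1/\epsilon))$ queries suffice.

The proof is in Appendix E.

**Remark 2.** For $m\ge2$, the best worst-case residual after $T$ queries on the class of Theorem 1 is thus $\Theta(T^{-1/(2m-1)})$. By part (ii), the gap from single-level games is caused by the players' influence on the inner Hessian. The scaling $\mu\asymp1/n$ is also that of the single-level embedding in [1]. We make no lower-bound claim for fixed $\mu$ as $n\to\infty$.

## IV. Complexity measured by running time

Each player reacts to only $2m$ numbers, which limits the query complexity. Together, however, the players can use all entries of $H$.

### A. Game construction

A linear-quadratic game on $[0,1]^n$, normalized to unit own curvature, has pseudo-gradient
$$F^0(x)=x+Wx+b,\qquad W_{ii}=0.$$
Let $\beta\ge1$ bound the absolute values of the entries of $W$ and $b$. Suppose $n\le m(m-1)/2$. Give each player a different pair $\{k,l\}\subset\{1,\dots,m\}$, and put $c_i=e_k+e_l$ for the pair of player $i$.

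Appendix F constructs symmetric matrices $Q_j$ with
$$Q_jc_j=0,\qquad c_i^TQ_jc_i=W_{ij},\qquad\|Q_j\|\le2m\beta.\tag{8}$$
For a small $t>0$, define
$$\begin{aligned}
g_i(x_i,y)&=\frac{\|y\|^2}{2n}-x_ic_i^Ty+\frac t2\,x_i\,y^TQ_iy\;\varphi\Big(\frac{\|y\|^2}{(3nm)^2}\Big),\\
J_i(x_i,y)&=\tfrac12x_i^2+b_ix_i+(2x_i-c_i^Ty)/t.
\end{aligned}\tag{9}$$
These costs are separable and linear in $y$. With a single-level aggregation, they would give every player a dominant strategy.

### B. Complexity results

**Theorem 3.** Let $0<\eta\le1/2$. For some $t=\eta/\mathrm{poly}(m,\beta)$, game (9) satisfies
$$\|F(x)-F^0(x)\|\le\eta,\qquad\|\nabla F(x)-\nabla F^0(x)\|\le\eta\qquad\text{on }[0,1]^n.$$
It also satisfies Assumptions 2–4 with $\mu=1/(2n)$, $\vartheta=1/2$ and $L,K\le\mathrm{poly}(m,\beta)/\eta$.

The proof is in Appendix F.

**Remark 3.** The relation $m\sim\sqrt{2n}$ is optimal for smooth data. By (2), $\nabla F$ is a diagonal matrix plus a matrix of rank at most $D=m(m+3)/2$. For $D\le n$, the off-diagonal parts of such matrices form a semialgebraic set of dimension at most $n^2-(n-D)^2$. This set can approximate every $W$ only if $D\ge n-\sqrt n$. For single-level AGs, the same count gives $m\ge n-\sqrt n$. The counting argument follows Ledermann [14].

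The *selection problem* asks for an $\epsilon$-NE whose first coordinate is at least that of every exact NE, minus $\epsilon$. Let $\Lambda\ge2$ bound $n,m,m_1,L,K,1/\mu,1/\vartheta$ and $1/\epsilon$.

**Theorem 4.** Let Assumptions 1–4 hold.

(i) The selection problem can be solved with $\Lambda^{O(m^2)}$ queries, projections and arithmetic operations. If each $\nabla_{22}g_i$ is independent of $x_i$, then $\Lambda^{O(m)}$ suffice.

(ii) Under ETH, no deterministic algorithm solves it in time $2^{o(m^2)}\Lambda^{O(1)}$ or $\Lambda^{o(m^2/\log m)}$. This holds even for explicitly given games (9) with $\epsilon=1/20$.

The proof is in Appendix G.

## V. An example with a scalar aggregation

Take $m=1$ in (6), and read $y$ as a price and $S_i(x_i,\cdot)$ as the schedule of producer $i$. The inner optimality condition is the clearing equation $y=S_1+S_2$. A producer chooses a point $(\xi_i,u_i)$ through which its schedule passes. The slope at that point is $-A_i$, where $A_i=A_i^0+A_i^1$.

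When both forecasts are correct, the interior equilibrium conditions are
$$(1+A_2)(1+u_1)=1,\qquad(1+A_1)(1+u_2)=1.$$
By (5), they say that $\phi(u_1,u_2)=0$. A market with one price therefore contains a two-dimensional fixed point problem. It needs $\Omega(1/\epsilon)$ queries, whereas $O(\log^2(1/\epsilon))$ suffice under Assumptions 1–4 when the slopes do not depend on the actions.

When $f$ is given by a circuit, the problem of Lemma 1 with $d=2$ is PPAD-complete [15]. Our reduction then runs in polynomial time, because the cutoffs are piecewise polynomial. So this two-player market is also PPAD-hard when $\epsilon$ is written in binary.

## VI. Conclusions

Under Assumptions 1–4, with fixed parameters, the worst-case query exponent of nonmonotone bilevel AGs is $2m-1$. For single-level AGs it is at most $m-1$. The larger exponent already appears under an arbitrarily small violation of monotonicity. Under ETH, the running-time exponent for equilibrium selection is quadratic in $m$, up to a logarithm.

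Three questions remain open. A logarithmic gap is left for $m=1$. Theorem 1 counts queries and gives no lower bound on transmitted bits. Theorem 4(ii) concerns selection and does not cover finding an arbitrary equilibrium.

## VII. Appendix

In Appendices A and B, the constants in $O(\cdot)$ depend only on $m$ and the fixed cutoffs. They do not depend on $r$, $N$ or $f$.

### A. Proof of Lemma 2

*Step 1: derivative bounds.* For $0\le p\le3$, the $p$th derivatives of $\phi$ and $A_i^1$ are $O(rh^{1-p})$. Hence the $p$th derivatives of the second summand of $\rho_i$ are $O(rh^{3-p})$. Also $A_i^0=O(r)$, and its derivatives are $O(1)$. It follows that all derivatives of $\rho_i$ up to order three are bounded, and that
$$\nabla_w^2\rho_i=O(r),\qquad\nabla_w\rho_i=O(r\|w\|).\tag{10}$$
Thus $S_i$ and its first two derivatives are bounded. Since $\nabla_2g_i=y/2-S_i$, Assumption 3 holds and we may take $\mu=1/4$.

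The aggregation solves $\sigma=S_1+S_2$. By (10), $\sigma=u_1+u_2+O(r^2)$, so $\sigma\in Y:=[-3r,3r]^m$. On $\Omega_i\times Y$ we have $w_i:=y-\xi_i=O(r)$. Therefore
$$S_i=O(r),\quad\partial_{u_i}S_i=I+O(r),\quad\partial_{\xi_i}S_i=O(r),\quad\partial_yS_i=-B_i=O(r),$$
where $B_i=\nabla_w^2\rho_i(x_i,w_i)$. Implicit differentiation gives
$$\partial_{u_i}\sigma=I+O(r),\qquad\partial_{\xi_i}\sigma=O(r),\qquad\nabla^2\sigma=O(1).\tag{11}$$

*Step 2: the pseudo-gradient.* Substitute $S_i=\sigma-S_j(x_j,\sigma)$ into the cost of player $i$. The cost then depends on $x_i$ only through $\sigma$ and $\xi_i$. Put $a_i=(I+B_j)(e+S_i)-e$, evaluated at $y=\sigma(x)$. The chain rule gives
$$F_{u_i}=(\partial_{u_i}\sigma)^T(a_i+w_i),\qquad F_{\xi_i}=-w_i+(\partial_{\xi_i}\sigma)^T(a_i+w_i).\tag{12}$$

Let a dot denote differentiation along a unit vector $\dot x$, and put $\omega_i=\dot u_1+\dot u_2-\dot\xi_i$. By Step 1,
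$$\dot w_i=\omega_i+O(r),\qquad\dot S_i=\dot u_i+O(r),\qquad\dot B_j=\dot A_j^0+O(r).$$
Differentiating the first identity in (5) gives $\dot A_j^0e=\dot u_j-\dot\xi_j+O(r)$. Hence $\dot a_i=\omega_j+O(r)$. Since $a_i+w_i=O(r)$, equations (11) and (12) yield
$$\dot F_{u_i}=\omega_1+\omega_2+O(r),\qquad\dot F_{\xi_i}=-\omega_i+O(r).$$
Consequently,
$$\langle\dot F,\dot x\rangle=\|\omega_1\|^2+\|\omega_2\|^2+O(r).$$
For small $r$, this proves (3) with $\theta=-\gamma$.

If only player $i$ moves, the main term is $\|\dot u_i\|^2+\|\dot u_i-\dot\xi_i\|^2\ge(3-\sqrt5)/2>1/3$. This proves strong convexity of the individual costs.

*Step 3: Assumption 4.* On $\Omega\times Y$,
$$H=I+B_1+B_2,\qquad\nabla_2J_i=-B_i(e+S_i)+w_i-e.$$
Thus $z_i(x,y)=e+O(r)$. Take $Z_i$ to be a cube of side $O(r)$ about $e$ that contains these values for every $f$. This gives (a).

For $z\in Z_i$, the Hessian of $\mathcal L_i$ in $x_i$ is
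$$(\partial_{x_i}S_i)^T\partial_{x_i}S_i+\operatorname{diag}(0,I)+(e+S_i-z)\cdot\partial^2_{x_i}S_i=I+O(r).$$
This gives (b).

Finally, fix $y$ and $x_j$, and differentiate $Hz_i+\nabla_2J_i=0$ along a unit vector $\dot x_i$:
$$\dot B_i(z_i-e-S_i)+H\dot z_i-B_i\dot S_i-\dot\xi_i=0.$$
Hence $\dot z_i=\dot\xi_i+O(r)$, and the derivative of $F_i(x,y)$ is $(\dot u_i-\dot\xi_i,\dot\xi_i)+O(r)$. Its inner product with $\dot x_i$ is at least $1/2-O(r)$. This gives (c). ∎

### B. Proof of Lemma 3

*Step 1: the forecasts are accurate.* By (11) and (12), $\xi_i-F_{\xi_i}=\sigma+O(r^2)$, which lies in $[-4r,4r]^m$. The projection is therefore inactive in this block, so $\|F_{\xi_i}\|\le r^2h$. Using (12) again,
$$\|w_i\|\le2r^2h+O(r)\|a_i\|.\tag{13}$$
The clearing equation gives
$$S_i-\hat u^j_i=w_j+\nabla_w\rho_j=O(\|w_j\|).\tag{14}$$
Since $B_j=A_j^0+O(rh)$, equations (5) and (14) imply $a_i=O(\|w_j\|+rh)$. Insert this in (13) and take the maximum over both players. For small $r$, we obtain $w_1,w_2=O(r^2h)$.

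*Step 2: the pseudo-gradient is close to $\phi$.* Now $\|w_j\|<h$, so $B_j=A_j^0+A_j^1$. By (5) and (14), $a_i=\phi_i(\hat u^j)+O(r^2h)$. By (10) and (14), $\hat u^j=u+O(r^2h)$. Since $\phi=O(rh)$ and $\nabla\phi=O(r)$, equation (12) gives
$$F_u=\phi(u)+O(r^2h).\tag{15}$$

*Step 3: there is no cancellation in (4).* Call $v$ active if $\|u/h-v\|_\infty<1$. Any two active points differ by at most one in each coordinate. Hence the values $f(\pi v)$ at active points never have opposite signs in a coordinate.

If an active point has $l$th coordinate above $N$, then every active point has $l$th coordinate at least $N$. The $l$th coordinates of $f(\pi v)$ and $\operatorname{sign}(\pi v-v)$ are then nonpositive for all active $v$. The case below $-N$ is symmetric. So no terms of (4) cancel, which has two consequences:

- If $f(\pi v)\ne0$ for all active $v$, then $\|\phi(u)\|_1\ge rh$.
- If a coordinate of $u$ has absolute value at least $3r/4\ge(N+1)h$, then the same coordinate of $\phi(u)$ has the same sign and absolute value at least $rh$.

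*Step 4: decoding.* By (15), $\|F_u\|=O(rh)\le r/4$. By (15) and the second consequence, $-F_u$ points inward in every coordinate within $r/4$ of the boundary. Hence $u-F_u\in[-r,r]^{2m}$, and so $\|F_u\|\le r^2h$. Equation (15) now gives $\|\phi(u)\|_1=O(r^2h)<rh$. The first consequence completes the proof. ∎

### C. Proof of Lemma 4

The constant $C$ may change from line to line. The map $\nabla_1\mathcal L_i$ is $C$-Lipschitz on $\Omega_i\times Y\times Z_i$ and $\vartheta$-strongly monotone in $x_i$. Hence $X_i$, $R_i$ and $E$ are $C$-Lipschitz.

We use a standard error bound [12, Section 2.3]. Let $G$ be $a$-strongly monotone and $b$-Lipschitz on a closed convex set. Then the distance from a point of the set to the solution of the variational inequality is at most $(1+b)/a$ times its residual.

Replacing each $X_j$ by $x_j$ changes (7) by at most $C\eta$. So the map $y'\mapsto\sum_j\nabla_2g_j(x_j,y')$ has residual at most $C\eta$ at $y\in Y$. This map is strongly monotone, and its zero $\sigma(x)$ lies in $Y$. Thus $\|y-\sigma(x)\|\le C\eta$.

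It follows that $z'\mapsto H(x,\sigma(x))z'+\nabla_2J_i(x_i,\sigma(x))$ has residual at most $C\eta$ at $z_i\in Z_i$. Its zero lies in $Z_i$, so $\|z_i-z_i(x,\sigma(x))\|\le C\eta$.

Therefore $F_i(x)$ is within $C\eta$ of $\nabla_1\mathcal L_i(X_i,y,z_i)$. The claim follows from $X_i=P_{\Omega_i}[X_i-\nabla_1\mathcal L_i(X_i,y,z_i)]$ and the nonexpansiveness of projections. ∎

### D. Proof of Theorem 1

Fix $r$ as in Lemmas 2 and 3, and take $N=\lfloor r^3/(2\epsilon)\rfloor$, so that $\epsilon\le r^2h$. The action sets and cubes do not depend on $f$. A query to (6) can be answered with at most $3^{2m}$ evaluations of $f$. By Lemma 3, an $\epsilon$-NE yields a zero of $f$ after at most $2^{2m}$ further evaluations. Lemma 1 proves the theorem for $n=2$.

For $n>2$, replace $\frac14\|y\|^2$ by $\frac18\|y\|^2$ in $g_1$ and $g_2$. Give every other player
$$\Omega_i=\{0\},\qquad J_i=\tfrac12\|x_i\|^2,\qquad g_i=\frac{\|y\|^2}{4(n-2)}.$$
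The inner sum is unchanged, and all assumptions hold with $\mu=1/(2n)$. ∎

### E. Proof of Theorem 2

(i) The cube $Y$ is safe by Brouwer's theorem. Suppose that $\mathcal B$ is safe, but that neither half is safe after the common face has been opened. Each half then has a table that agrees with the received entries and has no solution. The two tables coincide on the common face, so together they form a table on $\mathcal B$.

Interpolation on either half uses only nodes of that half. The combined table therefore has no solution, which is a contradiction. So a safe half always exists, and the final table has a solution.

For the final table, $\|\hat E-E\|\le C/k$ by Lipschitz continuity. Hence $E$ has residual at most $C/k$ at that solution. By Lemma 4, the output is an $\epsilon$-NE for a suitable $k=\Theta(1/\epsilon)$.

To open a node, a player visits the $(k+1)^m$ nodes of $Z_i$ along a path of adjacent nodes. Projected gradient descent on $\mathcal L_i$ contracts by a fixed factor, so the first node costs $O(\log k)$ queries. At each later node, the preceding action is already within $C/k$ of the new minimizer. A constant number of steps restores accuracy $1/k$. Opening a node thus costs $O(k^m)$ queries.

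The number of opened nodes is at most
$$2^m+m\sum_{p=0}^{\log_2k-1}(k2^{-p}+1)^{m-1}.$$
This is $O(k^{m-1})$ for $m\ge2$, and $O(\log k)$ for $m=1$.

(ii) Now $H$ depends only on $y$, so $F_i(x,y)$ depends only on $(x_i,y)$. By Assumption 4(c), its variational inequality on $\Omega_i$ has a unique solution $X_i(y)$, which is Lipschitz in $y$. Once $H(y)$ has been shared, $O(\log k)$ projection steps find it to accuracy $1/k$.

Run Algorithm 1 without the $z$ variables, using $E(y)=\sum_j\nabla_2g_j(X_j(y),y)$. The argument in (i) gives residual $O(1/k)$. As in Appendix C, $\|y-\sigma(x)\|=O(1/k)$, so the output is an $O(1/k)$-NE. Opening a node now costs $O(\log k)$ queries. ∎

### F. Proof of Theorem 3

We first construct $Q_j$. Relabel the coordinates so that $c_j=e_1+e_2$. Put $\omega_{kl}=W_{ij}$ if $\{k,l\}$ is the pair of player $i$, and $\omega_{kl}=0$ if the pair is unused. In particular $\omega_{12}=0$.

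Let the upper left $2\times2$ block of $Q_j$ be zero. For distinct $k,l\ge3$, set its remaining entries to
$$q_{kk}=\frac{\omega_{1k}+\omega_{2k}}2,\qquad q_{1k}=-q_{2k}=\frac{\omega_{1k}-\omega_{2k}}4,\qquad q_{kl}=\frac{\omega_{kl}-q_{kk}-q_{ll}}2.$$
Substitution gives the two identities in (8). Every entry has absolute value at most $3\beta/2$, which gives the norm bound.

The function $y^TQ_iy\,\varphi(\|y\|^2/(3nm)^2)$ and its first three derivatives are bounded by $\mathrm{poly}(m,\beta)$. For $t\le1/\mathrm{poly}(m,\beta)$, Assumption 3 therefore holds, and $g_i$ is $\frac1{2n}$-strongly convex in $y$.

Put $Q=\sum_jx_jQ_j$ and $Y=[-3n,3n]^m$. On $Y$ the cutoff equals one, so $H=I+tQ$ with $\|H^{-1}\|\le2$. The point $H^{-1}\sum_jx_jc_j$ lies in $Y$ and is stationary for the inner objective. It thus equals $\sigma(x)$.

We have $H^{-1}=I-tQH^{-1}=I-tQ+t^2QH^{-1}Q$. Together with $\|c_i\|^2=2$ and (8), this gives, for $y\in Y$,
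$$\begin{aligned}
F_i(x,y)&=x_i+b_i+\frac{2-c_i^TH^{-1}c_i}{t}+c_i^TH^{-1}Q_iy\\
&=F_i^0(x)-t\,c_i^TQH^{-1}(Qc_i+Q_iy).
\end{aligned}$$
The factor multiplying $t$, its first derivatives, and $\nabla\sigma$ are bounded by $\mathrm{poly}(m,\beta)$. Taking $t=\eta/\mathrm{poly}(m,\beta)$ proves both estimates.

Since $\partial F_i^0/\partial x_i=1$, the same choice gives convexity of each cost and Assumption 4(c). Condition (b) holds because $\mathcal L_i$ is $\frac12x_i^2$ plus a function affine in $x_i$. Condition (a) holds with $Z_i=[-3/t,3/t]^m$. ∎

### G. Proof of Theorem 4

(i) Take $k$ to be a sufficiently large polynomial in $\Lambda$, and open all nodes of $Y$. This costs $\Lambda^{O(m)}$. Call a node $(y,z_1,\dots,z_n)$ *accepted* if every block of $\hat E$ has norm at most $C/k$ there, for a sufficiently large polynomial $C$ independent of $k$.

If $x^*$ is an NE, then $x_i^*=X_i(\sigma(x^*),z_i(x^*,\sigma(x^*)))$, and $E$ vanishes at these arguments. The nearest node is therefore accepted, and the actions computed for it are within $\epsilon$ of $x^*$. By Lemma 4, the actions at any accepted node form an $\epsilon$-NE. It suffices to find an accepted node with the largest first action coordinate.

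Enumerate $y$, $z_1$ and the sum $\hat H$ of the rounded Hessians. There are $\Lambda^{O(m^2)}$ choices. Given $\hat H$, the condition on $\hat E_i$ restricts only the node $z_i$.

It remains to choose one permitted node per player so that the rounded Hessians sum to $\hat H$ and the condition on $\hat E_0$ holds. Dynamic programming over the players does this. Its states are the $\Lambda^{O(m^2)}$ possible partial sums of rounded gradients and Hessians.

If the Hessians are independent of the actions, then $y$ determines $\hat H$. Only gradient sums need to be stored, and the cost is $\Lambda^{O(m)}$.

(ii) Under ETH, 3-SAT with a total of $\nu$ variables and clauses cannot be decided in time $2^{o(\nu)}$ [13]. Given such a formula, introduce actions $p_\ell,q_\ell$ for each literal $\ell$, an action $s_c$ for each clause $c$, and the first action $x_1$.

Let $[\cdot]$ denote projection onto $[0,1]$. Take the linear-quadratic game whose best responses are
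$$p_\ell=[2-3p_{\neg\ell}],\qquad q_\ell=[9p_\ell-7],\qquad s_c=\Big[2-3\sum_{\ell\in c}q_\ell\Big],\qquad x_1=\Big[2-3\sum_cs_c\Big].\tag{16}$$
Apply Theorem 3 with $\eta=1/20$ and rational $t$. In polynomial time we obtain a game (9) with $m=O(\sqrt\nu)$ and $\Lambda=\mathrm{poly}(\nu)$.

Suppose the formula is satisfiable. Set $p_\ell=q_\ell$ to the truth value of $\ell$, and set $s_c=0$ and $x_1=1$. Then $F_i^0\le-1$ at every action equal to one, and $F_i^0\ge1$ at every action equal to zero. The map $F$ has the same signs, so this profile is an exact NE of (9). A valid output must have $x_1\ge19/20$.

Suppose the formula is unsatisfiable. A $\frac1{20}$-NE of (9) satisfies every equation of (16) up to an error of $1/10$. Hence $p_\ell$ and $p_{\neg\ell}$ cannot both exceed $3/4$. The literals with $p_\ell>3/4$ extend to a truth assignment, and this assignment violates some clause $c$.

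For every $\ell\in c$ we then have $q_\ell\le1/10$. Thus $s_c\ge9/10$, and so $x_1\le1/10$. The output therefore decides satisfiability. Either running time in the statement would be $2^{o(\nu)}$, which contradicts ETH. ∎

## References

[1] K. Lu, H. Zhang, L. Wang. Aggregative games with bilevel structures: Distributed algorithms and convergence analysis. arXiv:2412.13776, 2024.

[2] M. K. Jensen. Aggregative games. *Handbook of Game Theory and Industrial Organization*, vol. I, 2018.

[3] M. Kearns, Y. Mansour. Efficient Nash computation in large population games with bounded influence. *UAI*, 2002.

[4] R. Cummings, M. Kearns, A. Roth, Z. S. Wu. Privacy and truthful equilibrium selection for aggregative games. *WINE*, 2015.

[5] S. Cui, U. V. Shanbhag. On the computation of equilibria in monotone and potential stochastic hierarchical games. arXiv:2104.07860.

[6] H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, Z. Lin. Closing the accuracy gap in stochastic first-order bilevel optimization. arXiv:2610.03633, 2026.

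[7] M. D. Hirsch, C. H. Papadimitriou, S. A. Vavasis. Exponential lower bounds for finding Brouwer fixed points. *Journal of Complexity*, vol. 5, 1989.

[8] X. Chen, X. Deng. Matching algorithmic bounds for finding a Brouwer fixed point. *Journal of the ACM*, vol. 55, 2008.

[9] X. Chen, S.-H. Teng. Paths beyond local search: A tight bound for randomized fixed-point computation. *FOCS*, 2007.

[10] Y. Babichenko. Query complexity of approximate Nash equilibria. *Journal of the ACM*, vol. 63, 2016.

[11] P. D. Klemperer, M. A. Meyer. Supply function equilibria in oligopoly under uncertainty. *Econometrica*, vol. 57, 1989.

[12] F. Facchinei, J.-S. Pang. *Finite-Dimensional Variational Inequalities and Complementarity Problems*. Springer, 2003.

[13] R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, vol. 63, 2001.

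[14] W. Ledermann. On the rank of the reduced correlational matrix in multiple-factor analysis. *Psychometrika*, vol. 2, 1937.

[15] X. Deng, Q. Qi, A. Saberi, J. Zhang. Discrete fixed points: Models, complexities, and applications. *Mathematics of Operations Research*, vol. 36, 2011.
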